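# Exact risk and staircasing of exponential weighting with a group-sparse gradient prior on smooth images

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we study the exponentially weighted aggregate (EWA) of Luu, Fadili and Chesneau for the isotropic total variation operator, when a non-constant $C^1$ image with $p$ pixels is observed in white Gaussian noise. We use their heavy-tailed prior without truncation, with a scale and a temperature in a range containing the recommended values. We compute the risk and the PAC-Bayesian oracle bound up to a factor $1+o(1)$. For every such image the risk is asymptotically one third of the bound, so on these images the bound can be improved by a factor $3$ and no more. With the recommended tuning, the risk is equivalent to an explicit multiple of $(\ln p)^{2/3}p^{-1/3}$, which is polynomially larger than the error of total variation minimization. The reason is that the EWA, although an average, is asymptotically a staircase. For Student priors at a fixed temperature, the order of our condition on the scale is optimal.

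*Key words:* exponential weighted aggregation, group-analysis sparsity, oracle inequality, lower bound, total variation, staircasing

*AMS subject classifications.* 62G08, 62G20, 62C10

## 1. Introduction

### 1.1. Problem statement

Let $\Lambda=\{1,\dots,N\}^2$ and $p=N^2$. We observe
$$Y_x=\theta^0_x+\xi_x,\qquad \theta^0_x=F(x/N),\qquad x\in\Lambda, \tag{1.1}$$
where $F:[0,1]^2\to\mathbb R$ is unknown and the $\xi_x$ are i.i.d. $\mathcal N(0,1)$. Other noise levels reduce to this one by scaling. Images are extended by zero outside $\Lambda$, and each pixel carries the group of two differences
$$D_x\theta=(\theta_x-\theta_{x-e_1},\ \theta_x-\theta_{x-e_2}).$$
The map $D^\top:\theta\mapsto(D_x\theta)_{x\in\Lambda}$ is the isotropic total variation operator of Luu, Fadili and Chesneau [11, Example 4.1], with a boundary convention that makes $D$ a frame. Their estimator, with an infinite truncation radius, is
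$$\widehat\theta=\int\theta\,\mu(d\theta),\qquad \mu(d\theta)\propto e^{-\|Y-\theta\|_2^2/\beta}\pi(d\theta),\qquad \pi(d\theta)\propto\prod_{x\in\Lambda}g(\|D_x\theta\|_2)\,d\theta. \tag{1.2}$$
Here $\beta$ is the temperature, and the exponential factor of their prior is included in $g$.

Their oracle inequality compares the risk
$$\mathcal R=p^{-1}\,\mathbb E\|\widehat\theta-\theta^0\|_2^2$$
with the best trade-off achieved by a single image with few active groups. For a smooth $F$, such an image is a staircase. An average of staircases can be smooth, however, and [11, Section 7.2] reports that the EWA shows no staircasing in an experiment on a piecewise constant phantom. One may therefore hope that the risk is of smaller order than the oracle bound. We determine how much is gained by averaging.

### 1.2. Overview of previous work

#### 1.2.1. Oracle inequalities

Sharp oracle inequalities for exponential weights go back to Leung and Barron [9]. Dalalyan and Tsybakov [5] combined them with heavy-tailed priors, and [11] treats group-analysis sparsity. For images, Fan and Guan [6] obtained oracle inequalities for the $\ell_0$ gradient penalty. Hütter and Rigollet [8, Proposition 19] showed that anisotropic total variation minimization has mean squared error $O(p^{-1/2}\ln p)$ on Lipschitz images, with high probability.

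#### 1.2.2. Lower bounds

The lower bounds of [6] that apply to all estimators concern the worst image in a sparsity class. Those of [4, 15] concern total variation minimization on images that are constant on rectangles. Prior mass arguments such as those of Castillo [3] bound from below the error of a posterior draw. They do not by themselves bound the error of the posterior mean, which can be much smaller.

#### 1.2.3. Staircasing

Flat zones of total variation minimizers were studied by Ring [13], among others. Louchet and Moisan [10] showed that exactly flat zones disappear when the minimizer is replaced by the posterior mean for the log-concave total variation prior.

The work closest to ours is that of Gobbino and Picenni [7] and Picenni [12]. They obtain the asymptotic minimum values and the staircase structure of minimizers for regularized and discrete Perona–Malik functionals, whose penalty is logarithmic like ours. Their problems are deterministic and one-dimensional. We know of no earlier exact risk, or proof of staircasing, for the mean of a two-dimensional measure of the form (1.2) with heavy tails.

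### 1.3. Contributions

All results concern model (1.1) with a fixed non-constant $F$ of class $C^1$, as $N\to\infty$.

- For the prior of [11], under the tuning condition **(H.2)** below, the risk is asymptotically one third of the oracle bound (Theorem 5.1). With the recommended tuning and tail exponent $\kappa>4$,
$$\mathcal R\sim\frac{(\kappa\ln p)^{2/3}}{3\,p^{1/3}}\int_{[0,1]^2}\max\big(|\partial_1F|,|\partial_2F|,|\partial_1F-\partial_2F|\big)^{2/3}.$$
- Under **(H.2)**, the risk and the bound have the same order for every Gaussian scale mixture $g$ satisfying tail and growth conditions.
- Under the same assumptions, the slope of $\widehat\theta$, measured over a small fraction of the step width, tends to zero on most of the image (Theorem 6.1).
- For Student priors at a fixed temperature, the scale at which the risk formula breaks down is of order $(p\ln p)^{-1/3}$ (Proposition 5.1).

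### 1.4. Paper organization

Section 2 fixes the notation, and Section 3 gives inequalities valid for any prior with a finite second moment. Section 4 states the assumptions. Sections 5 and 6 contain the results on the risk and on staircasing. We conclude in Section 7 and give all proofs in Section 8.

## 2. Notations and Preliminaries

**Asymptotics.** The parameters $\beta$ and $g$ may depend on $N$. The letter $C$ denotes constants that depend only on $F$ and on the constants $\kappa,\varrho,C_0$ of Section 4. A subscript indicates a further dependence.

**Probability.** Inside an expectation $\mathbb E$, the symbol $\theta$ denotes a draw from $\mu$ given $Y$. We write $\mathrm{KL}$ for the Kullback–Leibler divergence and set $\mathcal I=\mathbb E\,\mathrm{KL}(\mu,\pi)$. We use the Donsker–Varadhan inequality
$$\int U\,d\rho\le \mathrm{KL}(\rho,\pi)+\ln\int e^U d\pi, \tag{2.1}$$
valid for probability measures $\rho,\pi$ and for $U$ non-negative or $\rho$-integrable. Equality holds for $d\rho\propto e^Ud\pi$.

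## 3. PAC-Bayesian type inequalities

The best bound on $\mathcal R$ that the PAC-Bayesian inequality [11, Theorem 3.1] can give is
$$\mathcal K=\frac1p\inf_\rho\Big\{\int\|\theta-\theta^0\|_2^2\,\rho(d\theta)+\beta\,\mathrm{KL}(\rho,\pi)\Big\}.$$

**Proposition 3.1.** *Let $\beta\ge4$ and let $\pi$ be any prior with a finite second moment. Then*
$$\mathcal R+\beta\mathcal I/p\le\mathcal K,\qquad \mathbb E\|\theta-\theta^0\|_2^2\le2p\mathcal K. \tag{3.1}$$
*Moreover, every orthogonal projector $P$ satisfies*
$$\mathbb E\|P(\theta-\widehat\theta)\|_2^2\le\frac\beta2\sqrt{p\,\mathcal R\operatorname{rank}P}. \tag{3.2}$$

The proof uses Stein's identity as in [9]. Inequality (3.2) says that the noise prevents $\mu$ from spreading in a subspace of low dimension. It is akin to the rounding effect of a random field in statistical mechanics [1].

## 4. Choice of prior and tuning

### 4.1. Main assumptions

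Fix $\kappa>4$, $\varrho\ge1$ and $C_0\ge1$. Given a scale $\tau>0$, define
$$T=\ln\frac{(\beta/N)^{1/3}}{\tau},\qquad \lambda=\kappa\beta T,\qquad h=(\lambda/N)^{1/3},\qquad \ell=Nh.$$
The number $\lambda$ will be the price of an active group. The steps will have height of order $h$ and width of order $\ell$ pixels. We make the following assumptions for large $N$.

**(H.1)** $F\in C^1([0,1]^2)$ is fixed and not constant.

**(H.2)** $\beta\ge4$, $T\ge1$, $h\to0$ and $NT\tau^2/h\to0$.

**(G.1)** Mixture: $g(t)=\int e^{-t^2/(2s)}\nu(ds)$ for a probability measure $\nu$ on $]0,\infty[$.

**(G.2)** Tail: $g(\tau)\ge1/C_0$, and $g(t)\le C_0(\tau/t)^\kappa$ for all $t>0$.

**(G.3)** Growth: there is a non-decreasing function $\Gamma$ with $\Gamma(0)=0$ such that
$$\ln\frac{g(\|z\|_2)}{g(\|z'\|_2)}\le\Gamma(\|z-z'\|_2)\quad(z,z'\in\mathbb R^2),\qquad \Gamma(t)\le\varrho\kappa\ln\frac t\tau+C_0(1+t)\quad(t\ge h).$$

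The sparse oracle bound associated with $\Gamma$ is
$$\mathcal O=\frac1p\inf_{\theta^*\in\mathbb R^\Lambda}\Big\{\|\theta^*-\theta^0\|_2^2+\beta\sum_{x\in\Lambda}\Gamma(\|D_x\theta^*\|_2)\Big\}.$$

### 4.2. Discussion of the assumptions

In the normalization of [11], model (1.1) has $n=p$ and design $\sqrt n\,\mathbf I_p$. After multiplying the coefficients by $\sqrt n$, the choice $\tau^2\asymp1/(pn)$ of [11, Corollary 5.3] becomes $\tau\asymp1/N$. We call $\beta=4$, $\tau\asymp1/N$ the *recommended tuning*.

For $\tau\asymp1/N$, Assumption **(H.2)** allows all temperatures $4\le\beta=o(N/\ln N)$. For fixed $\beta\ge4$ and $\ln(1/\tau)=O(\ln N)$, it is equivalent to $\tau=o((p\ln p)^{-1/3})$.

Since $\tau=h(\kappa T)^{-1/3}e^{-T}$ and $\ell\ge N^{2/3}$, Assumption **(H.2)** implies that, for large $N$,
$$e^{-2T}\le1/\ell,\qquad T\ge\tfrac13\ln N,\qquad 0\le\ln(1/\tau)\le2T. \tag{4.1}$$

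### 4.3. Examples of $g$

**Example 4.1.** The prior of [11, (4.2) and Example 4.4] corresponds to
$$g(t)=e^{-(\alpha t)^a}\big(1+(t/\tau)^b\big)^{-c},\qquad \Gamma(t)=(\alpha t)^a+c\ln\big(1+(t/\tau)^b\big),$$
with fixed $a,b\in\,]0,1]$ and $\kappa=bc>4$. The last condition is the one imposed there for groups of size two. We take $0\le\alpha\le1$. Then $\mathcal O$ is the right-hand side of [11, (5.1)] without its non-negative terms that do not depend on $\theta^*$.

**Example 4.2.** The Student prior has $g(t)=(1+t^2/\tau^2)^{-\kappa/2}$ and $\Gamma(t)=\kappa\ln(1+t/\tau)$.

**Example 4.3.** A spike-and-slab prior is given by $g(t)=(1-\tau^\kappa)e^{-t^2/(2\tau^2)}+\tau^\kappa e^{-t}$, with $\Gamma(t)=\kappa\ln(1/\tau)+1+t$ for $t>0$.

**Lemma 4.1.** *Under* **(H.2)**, *these examples satisfy* **(G.1)**–**(G.3)** *for a suitable $C_0$, with $\varrho=1$ in Examples 4.1 and 4.2, and $\varrho=2$ in Example 4.3.*

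## 5. Exact risk

Define the norm $\phi(z)=\max(|z_1|,|z_2|,|z_1-z_2|)$ on $\mathbb R^2$, and set
$$\mathcal B=\frac14\Big(\frac{6\lambda}N\Big)^{2/3}\int_{[0,1]^2}\phi(\nabla F)^{2/3}.$$
Under **(H.1)**, $\mathcal B$ is a positive constant times $h^2$.

**Theorem 5.1** (Reverse oracle inequality)**.** *Suppose that* **(H.1)**–**(H.2)** *and* **(G.1)**–**(G.3)** *hold. Then*
$$\Big(\frac4{27}\varrho^{-4/3}-o(1)\Big)\mathcal B\le\mathcal R\le\mathcal K\le\mathcal O+o(\mathcal B)\le\big(\varrho^{2/3}+o(1)\big)\mathcal B.$$
*If $\varrho=1$, then*
$$\mathcal K\sim\mathcal O\sim\mathcal B\qquad\text{and}\qquad\mathcal R\sim\mathcal B/3.$$

**Corollary 5.1.** *Assume* **(H.1)**, *and take the prior of Example 4.1 or 4.2 with the recommended tuning. Then*
$$3\mathcal R\sim\mathcal O\sim\frac{(\kappa\ln p)^{2/3}}{p^{1/3}}\int_{[0,1]^2}\phi(\nabla F)^{2/3}.$$

**Remark 5.1.**

(i) The corollary holds image by image. On every image satisfying **(H.1)**, including a linear ramp, the risk exceeds the bound of [8] for total variation minimization by a factor $p^{1/6+o(1)}$.

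(ii) Raising the temperature does not help. For $\tau\asymp1/N$ and $4\le\beta=o(N/\ln N)$, the risk is of order $(\beta\ln N/N)^{2/3}$.

(iii) The risk is not isotropic, since the unit ball of $\phi$ is a hexagon. The mirror images $F(y)=y_1-y_2$ and $F(y)=y_1+y_2-1$ have risks in the asymptotic ratio $2^{2/3}$.

The next result shows that a restriction on the scale is needed.

**Proposition 5.1.** *Assume* **(H.1)**, *and take the prior of Example 4.2. For all $N\ge2$, $\beta\ge4$ and $\tau\le1$,*
$$\mathcal R\le C\Big(\tau^2\ln N+\frac{\beta}{N^2\tau^2}+\frac{\beta\ln(e/\tau)}N\Big).$$
*In particular, if $\beta$ is fixed, $\tau\le p^{-1/4}$ and $\tau(p\ln p)^{1/3}\to\infty$, then $\mathcal R=o(\mathcal B)$.*

## 6. Staircasing

**Theorem 6.1.** *Suppose that* **(H.1)**–**(H.2)** *and* **(G.1)**–**(G.3)** *hold.*

*(i) The EWA is close to a single draw from $\mu$: $\ p^{-1}\mathbb E\|\theta-\widehat\theta\|_1=o(h)$.*

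*(ii) Fix $\varepsilon>0$, $\eta\in\,]0,1]$ and $i\in\{1,2\}$, and let $m=\lceil\eta\ell\rceil$. Let $W$ be the number of pixels $x$ such that $x+me_i\in\Lambda$ and*
$$\frac Nm\big|\widehat\theta_{x+me_i}-\widehat\theta_x\big|>\varepsilon.$$
*Then $\limsup\mathbb EW/p\le C\eta$, where $C$ depends on neither $\varepsilon$ nor $\eta$.*

For the true image, the same difference quotient equals $|\partial_iF(x/N)|+o(1)$. Thus the EWA is flat on most windows of length $\eta\ell$, even where $F$ is not.

## 7. Conclusion

In the regime **(H.2)**, averaging improves the oracle bound of [11] on smooth images by exactly a factor $3$, and it does not remove staircasing. Our results are limited to denoising with an untruncated prior. They do not cover the random design of the experiment in [11], or the critical scale $\tau\asymp(p\ln p)^{-1/3}$. Dimension one is also left open, because (3.2) is then too weak to give Theorem 6.1(i).

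## 8. Proofs

### 8.1. Proofs of Section 3

*Proof of Proposition 3.1.* By (2.1), $\mu$ minimizes $\rho\mapsto\int\|Y-\theta\|_2^2d\rho+\beta\,\mathrm{KL}(\rho,\pi)$. Comparison with $\rho=\pi$ shows that $\int\|\theta\|_2^2d\mu$ and $\mathrm{KL}(\mu,\pi)$ grow at most quadratically in $Y$, which justifies the integrations below. Comparison with an arbitrary deterministic $\rho$ gives
$$\mathbb E\|\theta-\theta^0\|_2^2+\beta\mathcal I\le p\mathcal K+2\,\mathbb E\langle\xi,\widehat\theta-\theta^0\rangle. \tag{8.1}$$
The Jacobian of $Y\mapsto\widehat\theta$ is $2/\beta$ times the covariance matrix of $\mu$. Gaussian integration by parts therefore yields
$$\mathbb E\langle P\xi,\widehat\theta-\theta^0\rangle=\tfrac2\beta\,\mathbb E\|P(\theta-\widehat\theta)\|_2^2.$$
The Cauchy–Schwarz inequality gives (3.2). The first part of (3.1) follows from (8.1), the case $P=\mathbf I_p$, and the identity $\mathbb E\|\theta-\theta^0\|_2^2=p\mathcal R+\mathbb E\|\theta-\widehat\theta\|_2^2$.

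Now apply (2.1) to $U=\frac2\beta\langle\xi,\theta-\theta^0\rangle-\frac2{\beta^2}\|\theta-\theta^0\|_2^2$. For fixed $\theta$, $e^U$ has mean one. By Jensen's inequality,
$$2\,\mathbb E\langle\xi,\widehat\theta-\theta^0\rangle\le\beta\mathcal I+\tfrac2\beta\,\mathbb E\|\theta-\theta^0\|_2^2.$$
Inserting this in (8.1) proves the second part of (3.1). □

### 8.2. Proofs of Section 4

*Proof of Lemma 4.1.* In each case, $y\mapsto g(\sqrt y)$ is a product or a convex combination of completely monotone functions of powers $y^q$, with $0<q\le1$. It is therefore completely monotone [14, Chapters 1 and 3]. It equals $1$ at zero and vanishes at infinity, so Bernstein's theorem gives **(G.1)**. Assumption **(G.2)** is immediate, since $\tau\le1$.

The first inequality of **(G.3)** follows, respectively, from the subadditivity of $t^a$ and $t^b$, from the $1$-Lipschitz property of $z\mapsto(1+\|z\|_2^2)^{1/2}$, and from $\tau^\kappa e^{-t}\le g(t)\le e^{1-t}$. The second follows from (4.1) and from $\ln(t/\tau)\ge T$ for $t\ge h$. □

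### 8.3. Proofs of Section 5

#### 8.3.1. The prior as a mixture of Gaussian fields

We use the random conductance representation of gradient fields, as in [2]. For $s\in\,]0,\infty[^\Lambda$, let $Q_s=\sum_xs_x^{-1}D_x^\top D_x$ and
$$\Pi(ds,d\theta)\propto e^{-\theta^\top Q_s\theta/2}\,d\theta\,\nu^{\otimes\Lambda}(ds).$$
Since $g$ decreases, keeping only the horizontal differences bounds the total mass by $(\int_{\mathbb R}g(|t|)dt)^p<\infty$. The $\theta$-marginal of $\Pi$ is $\pi$, and its $s$-marginal is proportional to $(\det Q_s)^{-1/2}\nu^{\otimes\Lambda}$. Expectation under $\Pi$ is denoted by $\mathbb E_\Pi$.

Let $s_0=\tau^2/(2\ln(2C_0))$ and $t_x=\frac12\ln\max(1,s_x/s_0)$. We have $g(\tau)\le\nu(s\ge s_0)+1/(2C_0)$ and $\nu(s\ge t^2)\le\sqrt e\,g(t)$. Hence
$$\nu(s\ge s_0)\ge\frac1{2C_0},\qquad \nu(t_x>y)\le Ce^{-\kappa y}\quad(y\ge0). \tag{8.2}$$

**Lemma 8.1.** *Assume* **(G.1)**–**(G.2)**. *The following hold under $\Pi$.*

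*(i) Let $B'\subset B\subset\Lambda$ and $A\ge1$ satisfy $\sum_{x\in B}\|D_x\theta\|_2^2\le A\sum_{x\in B'}\|D_x\theta\|_2^2$ for all $\theta$. Given $s$ outside $B$, the density of $(s_x)_{x\in B}$ with respect to $\nu^{\otimes B}$ is at most*
$$(2C_0A)^{|B|}\exp\Big(2\sum_{x\in B'}t_x\Big).$$

*(ii) Given the other coordinates of $s$, the mean of $s_x$ is at most $C\tau^2$, and the probability that $t_x>y$ is at most $Ce^{-(\kappa-2)y}$.*

*(iii) Let $\zeta=(s_x^{-1/2}D_x\theta)_{x\in\Lambda}$ and $Z\sim\mathcal N(0,\mathbf I_{2p})$. Then $\mathbb E_\Pi[\Psi(\zeta)\mid s]\le\mathbb E\Psi(Z)$ for every convex $\Psi\ge0$.*

*(iv) $\mathbb E_\Pi\|\theta\|_2^2\le Cp\tau^2\ln N$ for $N\ge2$.*

*Proof.* (i) Let $s^B$ equal $s_0$ on $B$ and $s$ elsewhere. The determinant of $Q_s$ is non-increasing in each $s_x$. Restrict the normalizing integral to the set where $s_x\ge s_0$ on $B$. By (8.2), the density is then at most $(2C_0)^{|B|}(\det Q_{s^B}/\det Q_s)^{1/2}$.

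In a sum of positive semi-definite matrices, multiplying a term of rank one by $w\ge1$ multiplies the determinant by at most $w$. Indeed, the determinant is affine in $w$ and non-negative at $w=0$. Each $D_x^\top D_x$ is a sum of two such terms. With $Q'=\sum_{x\notin B}s_x^{-1}D_x^\top D_x$, and since $s_0e^{2t_x}\ge s_x$, we obtain
$$\det Q_{s^B}\le\det\Big(Q'+\frac A{s_0}\sum_{x\in B'}D_x^\top D_x\Big)\le\prod_{x\in B'}(Ae^{2t_x})^2\,\det Q_s.$$

(ii) Apply (i) with $B=B'=\{x\}$, and use (8.2) and $\kappa>4$.

(iii) Given $s$, we have $\theta\sim\mathcal N(0,Q_s^{-1})$, so the covariance of $\zeta$ is an orthogonal projector. Adding an independent centered Gaussian vector turns $\zeta$ into $Z$. Jensen's inequality concludes.

(iv) Since $\theta=(DD^\top)^{-1}D\,(D^\top\theta)$, parts (ii) and (iii) give $\mathbb E_\Pi\|\theta\|_2^2\le C\tau^2\operatorname{tr}(DD^\top)^{-1}$. The eigenvalues of $DD^\top$ are
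$$4\sin^2\frac{(2j-1)\pi}{4N+2}+4\sin^2\frac{(2k-1)\pi}{4N+2}\ge\frac{j^2+k^2}{CN^2},\qquad1\le j,k\le N,$$
so this trace is at most $Cp\ln N$. □

#### 8.3.2. The oracle bound

From here to the end of Section 8.3.6, all the assumptions of Theorem 5.1 are in force and $N$ is large.

**Lemma 8.2.** *We have $\mathcal K\le\mathcal O+o(h^2)$ and $\mathcal O\le(\varrho^{2/3}+o(1))\mathcal B$.*

*Proof.* As in [5, 11], let $\rho$ be the translate of $\pi$ by $\theta^*$. By **(G.3)**, $\mathrm{KL}(\rho,\pi)\le\sum_x\Gamma(\|D_x\theta^*\|_2)$. The prior is centered, so Lemma 8.1(iv) gives $\mathcal K\le\mathcal O+C\tau^2\ln N=\mathcal O+o(h^2)$.

Fix $k$, divide $[0,1]^2$ into closed squares $S$ of side $1/k$, and assign each pixel $x$ to a square containing $x/N$. Let
$$\bar\varphi_S=1/k+\max_S\phi(\nabla F),\qquad H_S=(6\varrho\bar\varphi_S)^{1/3}h.$$
On the pixels assigned to $S$, define $\theta^*$ by rounding $\theta^0$ to a uniformly shifted grid of mesh $H_S$. The mean squared rounding error is $H_S^2/12$.

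Suppose that $x$, $x-e_1$ and $x-e_2$ are all assigned to $S$. Their values under $\theta^0$ lie in an interval of length $\bar\varphi_S/N$, so $D_x\theta^*\ne0$ with probability at most $\bar\varphi_S/(NH_S)$. Moreover $\|D_x\theta^*\|_2\le Ch$, whence $\beta\Gamma(\|D_x\theta^*\|_2)\le(1+o(1))\varrho\lambda$. The mean contribution of $x$ is thus at most
$$\frac{H_S^2}{12}+(1+o(1))\frac{\varrho\lambda\bar\varphi_S}{NH_S}=(1+o(1))\frac{H_S^2}4.$$
The remaining $O(kN)$ pixels have $\|D_x\theta^*\|_2\le C$. By (4.1), they contribute $O(kN\lambda)=O(kph^3)=o(ph^2)$. Let $N\to\infty$, then $k\to\infty$. □

Since $\beta=\ell h^2/(\kappa T)$, Lemma 8.2 and (3.1) give
$$\mathcal R\le Ch^2,\qquad\mathbb E\|\theta-\theta^0\|_2^2\le Cph^2,\qquad\mathcal I\le CpT/\ell. \tag{8.3}$$

#### 8.3.3. Soft and rigid groups

After drawing $\theta$ from $\mu$, draw $s$ from $\Pi(\cdot\mid\theta)$. Given $Y$, the law of $(s,\theta)$ has divergence $\mathrm{KL}(\mu,\pi)$ from $\Pi$. By (2.1), every $U\ge0$ satisfies
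$$\mathbb E\,U(s,\theta)\le\mathcal I+\ln\mathbb E_\Pi e^U. \tag{8.4}$$

Let $u=h^2/T^4$ and $t_*=\frac12\ln(u/s_0)$, so that $t_*\sim T$. The group $x$ is *soft* if $s_x>u$, that is, if $t_x>t_*$. Otherwise it is *rigid*. Let $\mathcal S$ be the set of soft groups.

The *triangle* of the group $x$ is $\{x,x-e_1,x-e_2\}$. Given a set $B$ of groups, two points are *linked in $B$* if they are joined by a path each of whose steps stays in the triangle of a rigid group of $B$. Let $\omega(B)$ be the maximum of $|\theta_y-\theta_{y'}|$ over linked pairs.

**Lemma 8.3.** *We have $\mathbb E|\mathcal S|\le Cp/\ell$. For each fixed $A$, uniformly over deterministic families of $M\le Ap/\ell$ disjoint non-empty sets $B_j\subset\Lambda$,*
$$\mathbb E\sum_{j=1}^M\omega(B_j)=o(ph/\ell).$$

*Proof.* Let $\delta=(\kappa-4)/2$. By Lemma 8.1(ii) and (4.1), the conditional mean of $\exp(\delta t_*\mathbf 1_{x\in\mathcal S})$ given the other coordinates is at most $1+Ce^{-(2+\delta)t_*}\le1+1/\ell$. Successive conditioning and (8.4) yield $\delta t_*\mathbb E|\mathcal S|\le\mathcal I+p/\ell$. With (8.3), this proves the first claim.

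Similarly, the conditional mean of $\exp(\min(s_x,u)/u)$ is at most $1+C\tau^2/u$. Put $V_j=\sum_{x\in B_j}\min(s_x,u)$. Then (8.3), (8.4) and **(H.2)** give
$$\mathbb E\sum_jV_j\le u\mathcal I+Cp\tau^2=o\Big(\frac{ph^2}{\ell T}\Big). \tag{8.5}$$

Given $s$, choose a shortest path for each linked pair. It uses each triangle at most once, and the increment of $\theta$ along a step is $\langle w,D_x\theta\rangle$ with $\|w\|_2^2\le2$. Thus $\omega(B_j)$ is the largest absolute value of at most $(N+1)^4$ linear forms in $(\zeta_x)_{x\in B_j}$, each of squared norm at most $2V_j$. By Lemma 8.1(iii) and the disjointness of the $B_j$,
$$\mathbb E_\Pi\exp\Big(\sum_j\frac{\omega(B_j)^2}{8V_j}\Big)\le\big(\sqrt2\,(N+1)^4\big)^M.$$
Hence $\mathbb E\sum_j\omega(B_j)^2/V_j\le C_A\,pT/\ell$, by (8.4) and (4.1). Combine this with (8.5) through the Cauchy–Schwarz inequality. □

#### 8.3.4. From a draw to the mean

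**Lemma 8.4.** *We have $\mathbb E\|\theta-\widehat\theta\|_1=o(ph)$.*

*Proof.* Fix $\eta\in\,]0,1]$ and let $m=\lceil\eta\ell\rceil$. Divide $\{1,\dots,N\}$ into intervals of lengths between $m$ and $2m$. This divides every row and every column into segments. Let $P_i$ average over the segments in direction $e_i$. Then $P=P_1P_2$ is an orthogonal projector of rank at most $(\eta h)^{-2}$.

On a segment $B$ without soft groups, $|\theta-P_i\theta|\le\omega(B)$. By Lemma 8.3, these segments contribute $o(ph)$ to $\mathbb E\|\theta-P_i\theta\|_1$.

The other segments contain at most $2m|\mathcal S|$ pixels, a number whose mean is at most $C\eta p$. Also $\mathbb E\|\theta-P_i\theta\|_2^2\le Cph^2$, by (8.3) and because $|\theta^0-P_i\theta^0|\le Ch$. By Cauchy–Schwarz, these segments contribute at most $C\sqrt\eta\,ph$. Since $P_1$ is a contraction for the $\ell_1$ norm,
$$\mathbb E\|\theta-P\theta\|_1\le\sum_{i=1}^2\mathbb E\|\theta-P_i\theta\|_1\le(C\sqrt\eta+o(1))\,ph.$$
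By Jensen's inequality, the same bound holds for $\mathbb E\|\widehat\theta-P\widehat\theta\|_1$.

Finally, (3.2) and (8.3) give
$$\mathbb E\|P(\theta-\widehat\theta)\|_2^2\le\frac{C\beta N}\eta=\frac{Cph^3}{\eta\kappa T}=o(ph^2),$$
so $\mathbb E\|P(\theta-\widehat\theta)\|_1=o(ph)$. Add the three bounds and let $\eta\to0$. □

#### 8.3.5. The exact cost of a jump

Lemma 8.1(ii) charges only $(\kappa-2)t_*$ for a soft group. We now recover the full cost $\kappa t_*$ for groups that form an interface.

The triangles are the translates of $\{0,-v,-w\}$ for each of the three bases
$$(v,w)=(e_1,e_2),\quad(e_2,e_1),\quad(e_1-e_2,-e_2)$$
of $\mathbb Z^2$. Fix one basis and an origin, and write points in the corresponding coordinates. Give the label $(i,j)$ to the group whose triangle is $\{(i,j),(i-1,j),(i,j-1)\}$.

A *strip* of direction $v$ and width $r$ consists of the pixels and groups with labels in $\{1,\dots,2L\}\times\{1,\dots,r\}$. All its triangles are required to lie in $\Lambda$. It has $r$ *lines*, on which $j$ is fixed, and it is divided into $L$ *blocks* of two consecutive columns. A block is *clean* if it has no soft group. A *cut* is a run of consecutive non-clean blocks that has a clean block on each side and a soft group on each of the $r$ lines.

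**Lemma 8.5.** *Fix $r\ge3$. Let $\mathcal C$ be the total number of cuts in a deterministic family of strips of width $r$ with disjoint sets of groups. Then, for large $N$,*
$$\mathbb E\,\mathcal C\le\frac{\mathcal I+1}{(\kappa r-9)\,t_*}.$$

*Proof.* Consider a run of $n$ blocks that does not touch the ends of its strip. Its *box* $B$ is the run together with one more column on each side. Let $E$ be the event that every block and every line of the run contains a soft group. We bound the $\Pi$-probability of $E$, given $s$ outside $B$, by a number $q_n$.

If $n\ge2r$, choose one soft group in each block. By Lemma 8.1(ii), we may take $q_n=(Cre^{-(\kappa-2)t_*})^n$. Since $2(\kappa-2)\ge\kappa$, these numbers sum to at most $C_re^{-\kappa rt_*}$.

If $n<2r$, fix a group $x_j$ of the run on each line $j$, and let $B'=B\setminus\{x_2,\dots,x_r\}$. The triangles of $B'$ connect all pixels of the box. Indeed, the two outer columns and the first line are intact, and each other line splits into two parts that both meet an outer column. The triangles of $x_2,\dots,x_r$ have their vertices in the box. So Lemma 8.1(i) applies with $A=C_r$. By (8.2), the conditional probability that $x_1,\dots,x_r$ are all soft is at most
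$$C_r\,e^{-(\kappa-2)t_*}\big(e^{-\kappa t_*}\big)^{r-1}.$$
There are at most $(4r)^r$ choices of these groups. Altogether, we may take $q_n$ with $\sum_nq_n\le C_re^{-(\kappa r-2)t_*}$.

Let $\vartheta=(\kappa r-9)t_*$, and expand $e^{\vartheta\mathcal C}=(1+(e^\vartheta-1))^{\mathcal C}$ as a sum over families of cuts. Distinct cuts have disjoint boxes, because a clean block has two columns. For runs with disjoint boxes, successive conditioning bounds the probability that all their events $E$ occur by the product of the $q_n$. There are at most $p$ runs of each length, so
$$\ln\mathbb E_\Pi e^{\vartheta\mathcal C}\le e^\vartheta p\sum_nq_n\le C_rN^2e^{-7t_*}.$$
This tends to zero by (4.1), and (8.4) concludes. □

#### 8.3.6. Proof of Theorem 5.1

We first show that, for every fixed $\gamma>0$,
$$\mathcal R+\gamma\beta\mathcal I/p\ge(\gamma^{2/3}-o(1))\,\mathcal B. \tag{8.6}$$

Fix integers $k\ge1$, $r\ge3$ and $A\ge1$, and let $L=\lceil A\ell\rceil$. For each square $S$ of side $1/k$, set
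$$\varphi_S=\max_v\min_S|\langle v,\nabla F\rangle|,\qquad e_S=\tfrac14(6\gamma\varphi_S)^{2/3}h^2,$$
where $v$ ranges over $e_1$, $e_2$ and $e_1-e_2$. Discard the squares with $\varphi_S=0$.

For each remaining square, tile $\mathbb Z^2$ by strips in a maximizing direction, and keep those whose triangles lie in the interior of $NS$. Since $L=o(N)$, they contain $p/k^2-o(p)$ pixels. The strips kept for all the squares are disjoint, and their number is $M\le p/(2rA\ell)$.

Along a line of a strip in $NS$, the image $\theta^0$ is monotone, with increments at least $\varphi_S/N$ in absolute value. Comparing a sum with an integral gives, for every $z\in\mathbb R$,
$$\sum_{x\in\text{line}}\big(e_S-(z-\theta^0_x)^2\big)_+\le2e_S+\frac N{\varphi_S}\int_{\mathbb R}(e_S-y^2)_+\,dy=2e_S+\gamma\lambda. \tag{8.7}$$

Let $\psi_S(y)=\min(y^2,e_S)=e_S-(e_S-y^2)_+$. This function is $O(h)$-Lipschitz. Write $\sum'$ for a sum over the pixels of the clean blocks of all the strips. By Lemma 8.4,
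$$p\mathcal R\ge\mathbb E\sum\nolimits'\psi_S(\widehat\theta_x-\theta^0_x)\ge\mathbb E\sum\nolimits'\psi_S(\theta_x-\theta^0_x)-o(ph^2). \tag{8.8}$$
The non-clean blocks contain at most $2r|\mathcal S|$ pixels, which is $o(p)$ in expectation.

The pixels of a clean block are linked in their strip. Two successive clean blocks that are not separated by a cut are joined by a line of rigid groups. Hence the clean pixels form at most $M+\mathcal C$ classes, each consisting of pixels linked in one strip.

Replace $\theta$ on each class by its value at one pixel of the class. By Lemma 8.3 applied to the strips, this changes the last expectation in (8.8) by $O(hrL)\cdot o(ph/\ell)=o(ph^2)$. Applying (8.7) to each class and each of its $r$ lines, and using $e_S=o(\lambda)$, we get
$$p\mathcal R\ge\frac p{k^2}\sum_Se_S-(1+o(1))\,\gamma\lambda r\,(M+\mathbb E\,\mathcal C)-o(ph^2).$$

Since $\lambda=\ell h^2$, we have $\lambda rM\le ph^2/(2A)$. Lemma 8.5 and $t_*\sim T$ give
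$$\lambda r\,\mathbb E\,\mathcal C\le(1+o(1))\frac{\kappa r}{\kappa r-9}\,\beta(\mathcal I+1),$$
where $\beta\mathcal I\le Cph^2$ and $\beta=o(ph^2)$. By uniform continuity of $\nabla F$, the sum $k^{-2}\sum_S\varphi_S^{2/3}$ tends to $\int\phi(\nabla F)^{2/3}$ as $k\to\infty$. Letting $N\to\infty$, then $A,r,k\to\infty$, proves (8.6).

Now let $(X_1,X_2)$ be a limit point of the bounded sequence $\big(\mathcal R/\mathcal B,\ \beta\mathcal I/(p\mathcal B)\big)$. By (3.1), Lemma 8.2 and (8.6),
$$X_1+X_2\le\varrho^{2/3},\qquad X_1+\gamma X_2\ge\gamma^{2/3}\quad\text{for all }\gamma>0.$$
The second inequality forces $X_2>0$, and the choice $\gamma=(2/(3X_2))^3$ gives $X_1X_2^2\ge4/27$. Therefore $X_1\ge\frac4{27}\varrho^{-4/3}$. With (3.1) and Lemma 8.2, this proves the first assertion.

On the set $X_1,X_2\ge0$, $X_1+X_2\le1$, the product $X_1X_2^2$ has maximum $4/27$, attained only at $(1/3,2/3)$. If $\varrho=1$, this is therefore the only limit point. Thus $\mathcal R\sim\mathcal B/3$, and (3.1) gives $\mathcal K\ge(1-o(1))\mathcal B$. Lemma 8.2 then gives $\mathcal K\sim\mathcal O\sim\mathcal B$. □

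#### 8.3.7. Proofs of Corollary 5.1 and Proposition 5.1

*Proof of Corollary 5.1.* Here $T\sim\frac13\ln p$, so $6\lambda\sim8\kappa\ln p$ and **(H.2)** holds. Apply Lemma 4.1 and Theorem 5.1. □

*Proof of Proposition 5.1.* Let $\rho$ be the translate of $\pi$ by $\theta^0$, and let $V(z)=-\ln g(\|z\|_2)$. Then
$$\mathrm{KL}(\rho,\pi)=\sum_x\mathbb E_\Pi\big[V(D_x\theta+D_x\theta^0)-V(D_x\theta)\big].$$
The Hessian of $V$ is at most $\kappa\tau^{-2}\mathbf I_2$, and $\mathbb E_\Pi\nabla V(D_x\theta)=0$ by symmetry. A group whose triangle lies in $\Lambda$ therefore contributes at most $C/(N\tau)^2$. Each of the other $2N-1$ groups contributes at most $\kappa\ln(1+C/\tau)$. Lemma 8.1(iv) and (3.1) give the stated bound. In the last assertion $T\asymp\ln N$, so $\mathcal B\asymp(\ln p)^{2/3}p^{-1/3}$, and each of the three terms is of smaller order. □

### 8.4. Proofs of Section 6

*Proof of Theorem 6.1.* Part (i) is Lemma 8.4. For part (ii), let $B_x=\{x+e_i,\dots,x+me_i\}$. If $B_x$ has no soft group, then $x$ and $x+me_i$ are linked in $B_x$. Since $m/N\ge\eta h$, a pixel counted by $W$ satisfies one of the following:

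(a) $B_x$ contains a soft group;

(b) $\omega(B_x)>\varepsilon\eta h/3$;

(c) $|\theta-\widehat\theta|>\varepsilon\eta h/3$ at $x$ or at $x+me_i$.

At most $m|\mathcal S|$ pixels satisfy (a), and $m\,\mathbb E|\mathcal S|\le C\eta p$. The sets $B_x$ form $m$ families, each of at most $p/m$ disjoint sets. Lemma 8.3 therefore gives $\mathbb E\sum_x\omega(B_x)=o(ph)$, and by Markov's inequality the mean number of pixels satisfying (b) is $o(p)$. The same holds for (c), by part (i). □
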